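# The Minimax Regret of Synthetic Control outside the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

SCM-relaxation spreads synthetic control weights over latent groups of donors. Its guarantees assume that the treated unit's factor loading lies in the donors' convex hull. We determine what simplex weights can achieve without this assumption. The model is Gaussian, with a fixed number $r\ge2$ of strong factors, $T$ periods, $J$ equally noisy donors in $K$ groups, none disproportionately small, and an approximation error of at most $d$. Our growth conditions hold, for example, when $d$ is fixed and $J=T^\gamma$ with $\gamma>1/2$.

If $K\le r$, dense weights attain regret $O(1/T+1/J)$. If $K>r$, fixed or diverging, we find the minimax regret with its exact constant. For fixed $K>r$ its order is $d/\sqrt{T\log(Jd/\sqrt T)}$, which falls as the donor pool grows, and no dense estimator attains this order. The original synthetic control method attains it when $d$ is fixed. In a three-group example, SCM-relaxation has regret at least of order $d^2$ under every tuning parameter and every strictly convex divergence.

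## 1 Introduction

The synthetic control method (SCM) predicts the untreated outcome of one unit by a convex combination of control units (Abadie and Gardeazabal, 2003; Abadie, Diamond, and Hainmueller, 2010). Its weights are usually sparse. Liao, Shi, and Zheng (2025, henceforth LSZ) argue for dense weights. Their *SCM-relaxation* selects the most diversified weights that nearly satisfy the least squares first-order condition. Their theory gives oracle prediction risk in a model with $K$ latent groups and $r$ factors, whichever of $K$ and $r$ is larger.

That theory requires the treated unit's loading to lie in the convex hull of the donors' loadings. LSZ suggest that approximate membership suffices, and their estimator does well in misspecified simulations. This paper asks how far the case for dense weights extends beyond the hull.

Let $d$ bound the approximation error of the best simplex weights, and let $\sigma^2$ be the donors' noise variance. We work in a Gaussian model with a fixed number $r\ge2$ of strong factors. We assume $(\log J)^{3/2}/\sqrt T\ll d\le1$ and $L:=\log(Jd/\sqrt T)\gg\log\log J$. For $K>r$ balanced groups, Theorem 1 shows that the minimax regret of simplex weights is asymptotic to
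$$
\frac{2\sqrt2\,\sigma d}{\sqrt T}\Big\{\sqrt L-\sqrt{(L-W)_+}\Big\},\qquad\text{where } We^{1+W}=K-r .
$$
The formula covers the whole range from $K=r+1$ to $K=J$, which means no groups at all. It vanishes at $K=r$, and for $K\le r$ the regret is indeed of smaller order. Outside the hull, the relative size of $K$ and $r$ determines the rate.

The ranking of estimators changes as well. For fixed $K>r$, Theorem 2 gives the exact cost of requiring $n=o(J)$ effective donors. Weights as dense as the oracle of LSZ lose a factor at least of order $\sqrt L$. Theorem 3 shows that the original SCM is rate optimal when $K>r$ and $d$ is fixed. Theorem 4 gives a design in which SCM-relaxation is inconsistent for fixed $d$, however it is tuned.

Two arguments produce the exact constant. The lower bound swaps the hidden labels of two donors. This limits the weight that any estimator can place on the best group. For fixed $K$, the upper bound averages the most extreme donors within well-separated clusters. The convex hull of these averages approximates the true hull with exactly the error that the lower bound requires.

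Our results connect to three literatures. The first is convex aggregation. For unstructured dictionaries and $J>\sqrt T$, the optimal rate is $\sqrt{\log(eJ/\sqrt T)/T}$ up to constants (Tsybakov, 2003), and least squares attains it for bounded data (Lecué, 2013). This rate is the endpoint $K=J$ of our formula. Within the factor model, we obtain its constant and its dependence on $K$ and $d$.

The second is the theory of SCM with many donors. Ferman (2021) proves recovery of the loadings, and Zhang, Wang, and Zhang (2022) prove that the ratio of attained to best risk tends to one. Hirshberg (2021) gives upper bounds that allow an imperfect oracle fit. Our proof of Theorem 3 starts from the same expansion around the population minimizer. Shi, Su, and Xie (2025) and Shi and Wang (2025) study relaxation without the simplex constraint. The lower bounds we know of concern other quantities: a single entry under weak factors (Zhu, 2019), regression coefficients (Agarwal, Shah, and Shen, 2020), and the approximation bias itself (Spruk, 2026).

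The third is large-scale screening. When $\log K\sim\beta L$, our formula contains the factor $1-\sqrt{1-\beta}$, familiar from Donoho and Jin (2004) and Cai and Sun (2017). The scalar maximization that produces the Lambert constant $W$ is known from logit pricing (Li and Huh, 2011).

**Organization.** Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

## 2 Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\varsigma_k$ for the $k$-th largest singular value, and $\Delta_J$ for the simplex in $\mathbb R^J$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $a\sim b$ means $a/b\to1$. Let $\phi:=\sqrt{(\log J)/T}$.

### 2.1 Model

Unit $0$ is treated after period $T$, and units $1,\dots,J$ are donors. Untreated outcomes follow
$$
y_{jt}=\lambda_j'f_t+u_{jt}.
$$
We observe $y_0=F\lambda_0+u_0\in\mathbb R^T$ and $Y=(y_1,\dots,y_J)=F\Lambda'+U$. The donors form $K$ unknown groups of sizes $J_1,\dots,J_K$. Loadings are equal within each group, and the $K\times r$ matrix $\Lambda^{\rm co}$ collects the group loadings.

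Under Assumption 1 below, the out-of-sample risk and the *regret* of $w\in\Delta_J$ are
$$
R(w)=\sigma_0^2+\|\Lambda'w-\lambda_0\|^2+\sigma^2\|w\|^2,\qquad \operatorname{Reg}(w)=R(w)-\min_{\Delta_J}R .
$$

### 2.2 Estimators

The SCM weight $\hat w^{\rm SC}$ minimizes $\|y_0-Yw\|$ over $\Delta_J$. The *denoised* weight $\hat w^{\rm DN}$ minimizes $\|\hat Py_0-Yw\|$ over $\Delta_J$, where $\hat P$ projects onto the $r$ leading left singular vectors of $Y$. Amjad, Shah, and Shen (2018) use such a projection to denoise the donors. Here it is applied to the treated unit.

Let $\psi(w):=Y'(Yw-y_0)/T$. For a strictly convex $g$ on $[0,1]$, possibly infinite at zero, SCM-relaxation solves
$$
\min_{w\in\Delta_J}\ \sum_jg(w_j)\quad\text{s.t.}\quad I(\psi(w))\le\eta. \tag{1}
$$
LSZ use $I(\psi)=\|\psi\|_\infty$. They also mention a variant with a free scalar shift, for which $I(\psi)=(\max_j\psi_j-\min_j\psi_j)/2$. We cover both.

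## 3 Asymptotic Theory

### 3.1 Conditions

**Assumption 1 (Factors and errors).** The variables $f_t\sim N(0,I_r)$, $u_{0t}\sim N(0,\sigma_0^2)$, and $u_{jt}\sim N(0,\sigma^2)$ for $j\ge1$ are mutually independent. The numbers $r\ge2$ and $\sigma,\sigma_0>0$ are fixed.

**Assumption 2 (Designs).** The loadings and the partition belong to the class $\Theta$ defined by:

(a) $\|\lambda_0\|+\max_j\|\lambda_j\|\le\bar c$ and $\varsigma_{K\wedge r}^2(\Lambda^{\rm co})\ge\underline c\,K/(K\wedge r)$;

(b) $\min_kJ_k\ge M:=\lfloor J/\kappa\rfloor$, where $K\le\kappa\le J$;

(c) $\min_{\Delta_J}R\le\sigma_0^2+d^2$.

The constant $\underline c>0$ is sufficiently small and $\bar c$ is sufficiently large, depending only on $r$ and, when it is fixed, on $K$.

Parts (a) and (b) come from the loading and group-size conditions of LSZ. The case $\kappa=K$ means balanced groups. The designs in our lower bounds also satisfy the remaining loading conditions of LSZ, so imposing them changes no result. Part (c) replaces the convex hull condition, which would give (c) with $d^2=\sigma^2/M$.

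**Assumption 3 (Growth).** As $T\to\infty$, we have $J\to\infty$ and:

(a) either $(K,\kappa)$ is fixed, or $K\to\infty$ and $\kappa=O(K)$;

(b) $d\le1$ and $(\log J)^3=o(Td^2)$;

(c) $L:=\log(Jd/\sqrt T)$ satisfies $L/\log\log J\to\infty$.

Parts (b) and (c) hold if $d=T^{-\alpha}$ with $0\le\alpha<1/2$ and $J=T^\gamma$ with $\gamma>1/2+\alpha$. The misspecification may therefore vanish.

### 3.2 Minimax Regret

Define
$$
\mathfrak M:=\inf_{\hat w}\sup_\Theta\mathbb E\operatorname{Reg}(\hat w),
$$
where $\hat w$ ranges over all estimators with values in $\Delta_J$. They may use the constants in Assumptions 1 and 2. For $K>r$, let $W>0$ solve $We^{1+W}=\kappa-r$, and put
$$
H(a,b):=\sqrt a-\sqrt{(a-b)_+},\qquad \Psi(D):=\frac{2\sqrt2\,\sigma D}{\sqrt T}\,H\Big(\log\frac{JD}{\sqrt T},\,W\Big).
$$

**Theorem 1 (Minimax regret).** Suppose Assumptions 1–3 hold.

(i) If $K\le r$, then $\mathfrak M=O(1/T+1/J)$. An estimator with $\|\hat w\|^2\le1/M$ attains this bound.

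(ii) If $K>r$, then $\mathfrak M\sim\Psi(d)$.

Part (ii) has the following special cases.

| Number of groups | $\mathfrak M$ is asymptotic to |
|---|---|
| $K>r$ fixed | $\sqrt2\,\sigma dW/\sqrt{TL}$ |
| $\log K\sim\beta L$ with $0<\beta<1$ | $2\sqrt2\,\sigma d\,(1-\sqrt{1-\beta})\sqrt{L/T}$ |
| $\log K\ge L$, including $K=J$ | $2\sqrt2\,\sigma d\sqrt{L/T}$ |

A fixed number $K>r$ of groups thus reduces the regret by the factor $2L/W$ relative to no groups. Groups with at most $\sqrt T/d$ members have no first-order value. The treated unit's noise level $\sigma_0$ does not appear.

**Remark 1.** A heuristic explains the first row. Suppose one group is closer to the treated unit, by $b$ standard errors, than $\kappa-r$ times as many similar donors. Among donors whose estimated loading is $\tau$ standard errors above the rest, the odds of belonging to that group are about $e^{b\tau}/(\kappa-r)$. The loss is proportional to $b(\kappa-r)/(\kappa-r+e^{b\tau})$, whose maximum over $b$ is $W/\tau$. A larger pool allows a higher cutoff, $\tau\approx\sqrt{2L}$, while leaving enough donors to average out the noise.

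### 3.3 Dense and Sparse Weights

A high cutoff discards most donors. The next theorem shows that this cannot be avoided. Let $\mathfrak M_n$ be the minimax regret among estimators with at least $n$ effective donors, meaning $\|\hat w\|^2\le1/n$. Let $L_n:=L\wedge\log(J/n)$.

**Theorem 2 (Cost of dense weights).** Suppose Assumptions 1–3 hold and $K>r$ is fixed.

(i) If $1\le n=o(J)$, then $\mathfrak M_n\sim\sqrt2\,\sigma dW/\sqrt{TL_n}$.

(ii) If $\|\hat w\|^2=O_p(1/J)$ uniformly over $\Theta$, then $\liminf\,(\sqrt T/d)\sup_\Theta\mathbb E\operatorname{Reg}(\hat w)>0$.

Diversification is free up to $\sqrt T/d$ donors. Beyond that point it multiplies the regret by $\sqrt{L/\log(J/n)}$. Part (ii) applies to any estimator that reproduces the order $\|w^*\|^2=O(K/J)$ of the oracle weights in LSZ.

For fixed $K$, the upper bounds in Theorems 1 and 2 are attained by a *screening estimator*. Let $n_0:=(\log J)^3\sqrt T/d$ and $\bar n:=\lceil n\vee n_0\rceil$. Hold out the last $T_b$ periods, where $T_b=\lfloor T/2\rfloor$ if $K\le r$ and $T_b=\lceil T/\log J\rceil$ otherwise. Steps 1 and 2 use the first $T_a=T-T_b$ periods.

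1. Link donors $i$ and $j$ if $\|y_i-y_j\|^2/T_a\le2\sigma^2+\sqrt\phi$. Call the connected components *clusters*. Let $\hat K$ be their number, and let the columns of $\bar Y$ be their average outcomes. If $\hat K>K$ or some cluster has fewer than $M$ members, return equal weights.
2. If $K\le r$, the *candidates* are the equal-weight vectors on the clusters. If $K>r$, form one candidate for each cluster and each $a\in T^{-1}\mathbb Z^{\hat K}\cap[-T,T]^{\hat K}$. It puts equal weights on the $\bar n$ members of the cluster with the largest scores $y_j'\bar Ya/T_a$.
3. Run least squares on the held-out periods over the convex hull of the candidates.

This construction serves to establish the constant. The optimal rate for $K>r$ needs no tuning.

**Theorem 3 (Least squares weights).** Suppose Assumptions 1–3 hold and $K>r$. Then
$$
\sup_\Theta\mathbb E\operatorname{Reg}(\hat w^{\rm DN})\le C\,\Psi(d),\qquad \sup_\Theta\mathbb E\operatorname{Reg}(\hat w^{\rm SC})\le C\,\Psi\Big(\sqrt{d^2+\sigma_0^2}\Big),
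$$
where $C=O(1)$ for fixed $K$ and $C=1+o(1)$ if $K\to\infty$.

Hence SCM is minimax rate optimal when $d$ is fixed. The denoised version requires knowledge of $r$ only. It is rate optimal throughout, and it attains the exact constant when $K\to\infty$.

### 3.4 SCM-relaxation

The constraint in (1) costs more than density does. It relaxes the first-order condition of the problem *without* the simplex constraint, and the best simplex weights need not minimize that imbalance.

**Theorem 4 (Regret of SCM-relaxation).** Suppose Assumptions 1–3 hold with $K=\kappa=3$ and $r\in\{2,3\}$. There are a design in $\Theta$ and a constant $c>0$ such that, with probability approaching one, every solution $w$ of (1) satisfies
$$
\operatorname{Reg}(w)\ge cd^2 .
$$
The event does not depend on $\eta$, on $g$, or on which of the two imbalance measures is used.

The theorem therefore covers cross-validation and even infeasible oracle tuning. Since $d^2/\mathfrak M\to\infty$, the relaxation is not rate optimal in this example for any $d$ allowed by Assumption 3. For fixed $d$, its regret does not vanish.

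**Remark 2.** These are worst-case results outside the hull. They do not contradict the theorems of LSZ, which assume the hull condition, or their simulations, which use particular designs.

## 4 Conclusion

In the Gaussian model studied here, dense weights remain accurate outside the convex hull when $K\le r$. One more group changes the minimax rate and makes dense weights suboptimal, while SCM is rate optimal for fixed $d$. We have not treated a diverging number of factors, dependent or heteroskedastic errors, or the range $d=O((\log J)^{3/2}/\sqrt T)$.

## Appendix A. Proof of Main Results

**Additional notation.** Fix $\varepsilon\in(0,1/4)$, which is sent to zero after $T\to\infty$. Constants $c,C$ may depend on $\varepsilon$ and on the fixed parameters. All bounds are uniform over $\Theta$. "W.h.p." means with probability $1-O(1/J)$.

Assumption 3 gives $L\le\log J$, $\log T\le2\log J$, and
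$$
\phi^2+1/J=o\big(d/\sqrt{TL}\big),\qquad \phi=o(d),\qquad\log(J/n_0)\sim L. \tag{A.1}
$$
The regret is bounded on $\Delta_J$, so events of probability $O(1/J)$ can be ignored in the upper bounds. The identity
$$
H(a,b)=\frac{(a\wedge b)/\sqrt a}{1+\sqrt{1-(a\wedge b)/a}} \tag{A.2}
$$
shows that $H$ preserves asymptotic equivalence in both arguments.

Let $\bar\Phi$ be the standard normal upper tail. Its hazard rate at $x\ge0$ lies in $[x,x+1]$. Hence $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$, and
$$
\bar\Phi(x+t)\le\bar\Phi(x)\,e^{-xt-t^2/2}\qquad(x,t\ge0). \tag{A.3}
$$

### A.1 Technical Lemmas

Lemma A.1 is the lower bound. Lemmas A.2–A.4 analyze the three steps of the screening estimator.

**Lemma A.1.** Let $K>r$. Let $1\le n=o(J)$ if $K$ is fixed, and $n=1$ if $K\to\infty$. If $\sup_\Theta\mathbb P(\|\hat w\|^2>1/n)\to0$, then
$$
\sup_\Theta\mathbb E\operatorname{Reg}(\hat w)\ge(1-o(1))\,2\sqrt2\,\sigma d\,H(L_n,W)/\sqrt T .
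$$

*Proof.* **Step 1: the design.** Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis. Put $k_0=1$ if $K$ is fixed and $k_0=\lfloor K/(2r)\rfloor$ otherwise. There are three kinds of donors.

- For each $l=2,\dots,r$, there are $k_0$ groups of size $M$ with loading $\mathbf e_1-\mathbf e_l$.
- There are $\lceil n_0/M\rceil$ *good* groups of size $M$ with loading $\mathbf e_1+\mu\mathbf e_2$. They contain $m:=M\lceil n_0/M\rceil$ donors.
- The remaining $B$ donors are *decoys* with loading $\mathbf e_1$. They fill the remaining groups, each with at least $M$ members.

Since $n_0=o(J)$, the number of good groups is $1$ for fixed $K$ and $o(K)$ otherwise. So there are at least $k_0$ decoy groups, and $B\ge cJ$.

Let $W_1>0$ solve $W_1e^{1+W_1}=B/m$, and define
$$
\theta=1+W_1,\qquad \tau^2=2L_n+2\log L_n,\qquad b_0=\tau-\sqrt{\tau^2-2\theta},\qquad \mu=(1-\varepsilon)\sigma b_0/\sqrt T .
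$$
For fixed $K$, we have $B/m=(J-rM)/M\to\kappa-r$, so $W_1\to W$. For $K\to\infty$, we have $W_1\sim\log(B/m)\sim W\wedge L$ and $\theta\le\log(J/n_0)\le L$. In both cases $\theta\le L_n$ eventually, and by (A.2),
$$
\tau-b_0\to\infty,\qquad me^\theta=\frac B{W_1},\qquad \frac{b_0W_1}{1+W_1}\sim\sqrt2\,H(L_n,W). \tag{A.4}
$$

Set $d_1=(d^2-\sigma^2/m)^{1/2}\sim d$ and $\lambda_0=\mathbf e_1+(\mu+d_1)\mathbf e_2$. Equal weights on the good donors have risk $\sigma_0^2+d^2$, so Assumption 2(c) holds. Assumption 2(a) holds because $\mu\to0$ and each of $r$ fixed, linearly independent vectors is the loading of at least $k_0$ groups.

Let $p$ be the total weight that $\hat w$ puts on good donors. The second coordinate of $\Lambda'\hat w$ is at most $p\mu$. Therefore
$$
\operatorname{Reg}(\hat w)\ge2d_1\mu(1-p)+\sigma^2\|\hat w\|^2-\sigma^2/m. \tag{A.5}
$$

**Step 2: swapping labels.** Fix a pool $\mathcal P$ of $m+B$ donors. Draw the good set $G$ uniformly among its subsets of size $m$, and make the rest decoys. Let $F_1,F_2$ be the first two columns of $F$, and put $b=\mu\|F_2\|/\sigma$. The event $\{b\le b_0\}$ depends only on $F$, and its probability tends to one. As the regret is nonnegative, it suffices to bound its expectation under this prior, conditional on that event. Below, $\mathbb E$ denotes this expectation.

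For $j\in\mathcal P$, define
$$
X_j=\frac{F_2'(y_j-F_1)}{\sigma\|F_2\|},\qquad\ell_j=e^{bX_j-b^2/2}.
$$
Given $F$ and $G$, the $X_j$ are independent $N(b1\{j\in G\},1)$. Given $F$ and the data, the posterior probability of $G$ is proportional to $\prod_{j\in G}\ell_j$. Exchanging $i$ and $j$ then gives, for every nonnegative function $A$ of $F$ and the data,
$$
\mathbb E\big[A\,\ell_i1\{j\in G,\,i\notin G\}\big]=\mathbb E\big[A\,\ell_j1\{j\notin G,\,i\in G\}\big].
$$
Take $A=\hat w_j1\{X_j\le\tau\}$ and sum over $i\ne j$ in $\mathcal P$. If $X_j\le\tau$, then $\ell_j\le e^{b_0\tau-b_0^2/2}=e^\theta$. With $p_0=\sum_{j\in G}\hat w_j1\{X_j\le\tau\}$, we obtain
$$
\mathbb E\Big[p_0\sum_{i\in\mathcal P\setminus G}\ell_i\Big]\le me^\theta\,\mathbb E(1-p)=\frac B{W_1}\,\mathbb E(1-p).
$$
Given $F$ and $G$, the truncated average $B^{-1}\sum_{i\in\mathcal P\setminus G}\ell_i1\{X_i\le\tau\}$ has mean $1-\bar\Phi(\tau-b)\to1$. Its variance is at most $e^\theta/B=1/(mW_1)\to0$. Since $0\le p_0\le1$, it follows that $\mathbb Ep_0\le\mathbb E(1-p)/W_1+o(1)$. Writing $p_1=p-p_0$, we conclude that
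$$
\mathbb E(1-p)\ge\frac{W_1}{1+W_1}-\mathbb Ep_1-o(1). \tag{A.6}
$$

**Step 3: donors above the cutoff.** Let $N=\#\{j\in G:X_j>\tau\}$. Then $p_1\le\|\hat w\|\sqrt N$, and
$$
\mathbb EN\le me^{-(\tau-b_0)^2/2}=\frac{Be^{-L_n}}{W_1L_n}\le\frac{C\{n\vee(\sqrt T/d)\}}{L_n}.
$$
If $n>\sqrt T/d$, then $\mathbb Ep_1\le(\mathbb EN/n)^{1/2}+o(1)=o(1)$. Otherwise, we use
$$
2d_1\mu p_1\le\sigma^2\|\hat w\|^2+d^2\mu^2N/\sigma^2,
$$
where the last term has expectation at most $Cd\mu\,b_0/L_n=o(d\mu)$. In either case, (A.5) and (A.6) give
$$
\mathbb E\operatorname{Reg}(\hat w)\ge2d\mu\Big\{\frac{W_1}{1+W_1}-o(1)\Big\}-\frac{\sigma^2}{n_0}.
$$
Here $W_1$ is bounded away from zero and $1/n_0=o(d/\sqrt{TL})$. Apply (A.4) and let $\varepsilon\to0$. ∎

**Lemma A.2.** Let $K$ be fixed. W.h.p., the clusters are unions of groups, and the matrix $\bar\Lambda$ of their average loadings satisfies $\varsigma_{K\wedge r}(\bar\Lambda)\ge c$. In particular, $\hat K\ge K\wedge r$.

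*Proof.* By Bernstein's inequality, w.h.p. $\|y_i-y_j\|^2/T_a$ is within $C\phi$ of $2\sigma^2+\|\lambda_i-\lambda_j\|^2$ for all $i\ne j$. Donors in the same group are then linked, and linked donors satisfy $\|\lambda_i-\lambda_j\|^2\le2\sqrt\phi$. As $K$ is fixed, the loadings within a cluster differ by $o(1)$.

Replacing each row of $\Lambda^{\rm co}$ by its cluster average thus changes the singular values by $o(1)$. The new matrix repeats each row of $\bar\Lambda$ at most $K$ times. The claim follows from Assumption 2(a). ∎

**Lemma A.3.** Let $K>r$ be fixed, $1\le n=o(J)$, and $\omega:=(1+4\varepsilon)\sigma W/\sqrt{2TL_n}$. W.h.p., for every unit vector $v\in\mathbb R^r$ there is a candidate $q$ with
$$
v'\Lambda'q\ge\max_jv'\lambda_j-\omega .
$$

*Proof.* All data refer to the first $T_a\sim T$ periods. Take a deterministic $1/T$-net of the unit sphere with at most $(3T)^r\le J^C$ points. Passing from the net to the sphere costs $O(1/T)=o(\omega)$. It therefore suffices to prove the bound on the net with $1+3\varepsilon+o(1)$ in place of $1+4\varepsilon$.

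**Step 1: the scores.** Let $\hat\Omega=F'F/T_a$ and $\tilde\lambda_j=(F'F)^{-1}F'y_j$. Let $\bar u_k$ be the average error vector of group $k$. By Bernstein's inequality, w.h.p.,
$$
\|\hat\Omega-I_r\|\le C\phi,\qquad\max_j\|\tilde\lambda_j\|\le C,\qquad\max_{j,k}|y_j'\bar u_k|/T_a\le C(1/J+\phi/\sqrt J).
$$
By Lemma A.2, for each $v$ there is a grid point $a$ with $\|a\|\le C$ and $\|\hat\Omega\bar\Lambda'a-v\|\le C/T$. The columns of $\bar Y-F\bar\Lambda'$ are convex combinations of the $\bar u_k$. Hence, uniformly in $j$ and $v$,
$$
y_j'\bar Ya/T_a=v'\tilde\lambda_j+O(\phi^2+1/J). \tag{A.7}
$$
Given $F$, we have $v'\tilde\lambda_j=v'\lambda_j+s_vz_j$. The $z_j$ are independent standard normal, and $s_v=\sigma(v'\hat\Omega^{-1}v/T_a)^{1/2}\sim\sigma/\sqrt T$.

Let $N_k(x)$ count the members of group $k$ with $z_j\ge x$. W.h.p., for all $v$ in the net, all $k$, and all real $x$,
$$
|N_k(x)-J_k\bar\Phi(x)|\le\varepsilon J_k\bar\Phi(x)+C\log J,\qquad\max_j|z_j|\le C\sqrt{\log J}. \tag{A.8}
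$$
For the first bound, apply Bernstein's inequality and a union bound at the points where $J_k\bar\Phi(x)$ is an integer, and then use monotonicity. The rest of the proof is deterministic.

**Step 2: the cutoff.** Label as group 1 a group that maximizes $v'\lambda_j$. Consider the candidate $q$ defined by its cluster and by $a$. Sums over $k$ run over the groups in this cluster. At least $r-1$ groups lie outside it, so
$$
\sum_{k\ne1}J_k/J_1\le(J-rM)/M=\kappa-r+o(1). \tag{A.9}
$$
Let $g_k=v'(\lambda_1^{\rm co}-\lambda_k^{\rm co})/s_v\ge0$. Subtract $v'\lambda_1^{\rm co}$ from the scores and divide by $s_v$. By (A.7) and (A.1), the resulting score of donor $j$ in group $k$ differs from $z_j-g_k$ by less than some deterministic $\iota=o(L^{-1/2})$.

Let $x$ be the $\bar n$-th largest of these scores, and let $\nu_k$ be the number selected from group $k$. Then
$$
N_k(x+g_k+\iota)\le\nu_k\le N_k(x+g_k-\iota).
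$$
Since $\nu_1\le\bar n=\sum_k\nu_k$ and $\log J=o(\bar n)$, (A.8) gives $\bar\Phi(x+\iota)\le C\bar n/J$ and $\bar\Phi(x-\iota)\ge c\bar n/J$. Thus $x\sim\sqrt{2\log(J/\bar n)}\sim\sqrt{2L_n}$. As $x\iota\to0$, the hazard rate bound gives $\bar\Phi(x+\iota)\sim\bar\Phi(x-\iota)$. Hence $\nu_1\ge(1-\varepsilon-o(1))J_1\bar\Phi(x-\iota)$.

**Step 3: the selected donors.** Put $\theta_k=(x-\iota)g_k$. By (A.3) and (A.8),
$$
\nu_k\le(1+3\varepsilon)\,\nu_1(J_k/J_1)e^{-\theta_k}+C\log J .
$$
If $\nu_k>0$, the second bound in (A.8) gives $\theta_k\le C\log J$. Also, $(\theta-W)_+e^{-\theta}\le e^{-1-W}=W/(\kappa-r)$ for every $\theta$. Together with (A.9), these facts yield
$$
\sum_k\nu_k(\theta_k-W)\le-\nu_1W+(1+3\varepsilon+o(1))\nu_1W+C\log^2J\le(3\varepsilon+o(1))W\bar n .
$$
Therefore
$$
\max_jv'\lambda_j-v'\Lambda'q=\frac{s_v}{\bar n}\sum_k\nu_kg_k\le(1+3\varepsilon+o(1))\frac{\sigma W}{\sqrt{2TL_n}} .\qquad∎
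$$

**Lemma A.4.** Let $q_1,\dots,q_N\in\Delta_J$ be nonrandom with $\|q_i\|^2\le1/m$, and let $\mathcal C$ be their convex hull. Least squares over $\mathcal C$ on $T_b$ periods satisfies
$$
\mathbb ER(\hat w)\le\sigma_0^2+\min_{w\in\mathcal C}\|\Lambda'w-\lambda_0\|^2+C\Big\{\frac1{T_b}+\frac{\log(2N)}m\Big\}.
$$

*Proof.* Let $w^c$ attain the minimum. Put $\nu=\lambda_0-\Lambda'w^c$ and $\delta=\Lambda'(\hat w-w^c)$. Convexity gives $\nu'\delta\le0$. Define
$$
\xi=u_0+F\nu,\qquad a=F'\xi/T_b-\nu,\qquad Z=\max_i\big(|\xi'Uq_i|+\|Uq_i\|^2\big)/T_b .
$$
Expand the inequality $\|\xi-F\delta-U\hat w\|^2\le\|\xi-Uw^c\|^2$ and use $\|F\delta+U\hat w\|^2\ge\frac12\|F\delta\|^2-\|U\hat w\|^2$. This gives
$$
-2(\nu+a)'\delta+\|F\delta\|^2/(2T_b)\le4Z .
$$
Except with probability $O(1/T_b)$, we have $F'F/T_b\succeq I_r/2$, and then
$$
\|\Lambda'\hat w-\lambda_0\|^2-\|\nu\|^2=\|\delta\|^2-2\nu'\delta\le32Z+64\|a\|^2 .
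$$
Now $\mathbb E\|a\|^2\le C/T_b$. Since $\xi$ is independent of $U$, the Gaussian and chi-square maximal inequalities give
$$
\mathbb EZ\le C\sqrt{\log(2N)/(mT_b)}+C\log(2N)/m .
$$
Adding $\sigma^2\|\hat w\|^2\le\sigma^2/m$ completes the proof. ∎

### A.2 Proof of Theorems 1 and 2

Let $d_0\le d$ be the distance from $\lambda_0$ to the convex hull of the donors' loadings, so that $\min_{\Delta_J}R\ge\sigma_0^2+d_0^2$. We apply Lemma A.4 to the screening estimator, conditionally on the first $T_a$ periods.

*Theorem 1(i).* If $K\le r$, Lemma A.2 shows that w.h.p. the clusters are the groups. The minimum in Lemma A.4 is then $d_0^2$, with $N=K$ and $m=M$. The regret is $O(1/T+1/J)$, and $\|\hat w\|^2\le1/M$ by construction.

*Theorem 2(i).* The lower bound follows from Lemma A.1, since $H(L_n,W)\sim W/(2\sqrt{L_n})$.

For the upper bound, note that the screening estimator satisfies $\|\hat w\|^2\le1/n$. By Lemma A.3 and the separating hyperplane theorem, w.h.p. every point of the donors' hull is within $\omega$ of $\{\Lambda'w:w\in\mathcal C\}$. There are at most $K(2T^2+1)^K$ candidates. Lemma A.4 with $m=\bar n$ and (A.1) give
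$$
\mathbb E\operatorname{Reg}(\hat w)\le2d\omega+\omega^2+C\{\phi^2+(\log J)/n_0+1/J\}=(1+o(1))\,2d\omega .
$$
Let $\varepsilon\to0$.

*Theorem 1(ii).* For fixed $K$, take $n=1$ in Theorem 2(i). For $K\to\infty$, combine Lemma A.1 with Theorem 3, which is proved independently below.

*Theorem 2(ii).* Suppose $a_T:=(\sqrt T/d)\sup_\Theta\mathbb E\operatorname{Reg}(\hat w)$ tends to zero along a subsequence. By Theorem 1, $a_T>0$ eventually. Along the subsequence, define $n$ by $\log(J/n)=L\wedge a_T^{-1}$. Then $n=o(J)$, so Lemma A.1 applies. It gives $a_T\ge c\sqrt{a_T}$, a contradiction. ∎

### A.3 Proof of Theorem 3

Both estimators minimize $\|\tilde y-Yw\|$ over $\Delta_J$ for a target of the form $\tilde y=F\lambda_0+v+\zeta$. For SCM, take $v=u_0$, $\zeta=0$, and $D^2=d^2+\sigma_0^2$. For the denoised estimator, take $v=0$, $\zeta=\hat Pu_0-(I-\hat P)F\lambda_0$, and $D=d$.

In the second case, $\mathbb E\|\hat Pu_0\|^2=r\sigma_0^2$. Moreover,
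$$
\|(I-\hat P)F\|\,\varsigma_r(\Lambda)\le\varsigma_{r+1}(Y)+\|U\|\le2\|U\| .
$$
We have $\varsigma_r^2(\Lambda)\ge M\underline cK/r\ge cJ$ and $\mathbb E\|U\|^2\le C(T+J)$. So in both cases $\mathbb E\|\zeta\|^2/T\le C(1/T+1/J)$.

Put $\bar L=\log(JD/\sqrt T)$ and $\epsilon_T=D/\sqrt{T\bar L}$. As in (A.1), $\phi^2+1/J=o(\epsilon_T)$.

**Step 1: the noise.** Let $w^o$ minimize $R$ over $\Delta_J$. For $w\in\Delta_J$ and $h=w-w^o$, the first-order condition gives
$$
Q(h):=\|\Lambda'h\|^2+\sigma^2\|h\|^2\le\operatorname{Reg}(w).
$$
The residual $\xi=F\lambda_0+v-Yw^o$ has independent $N(0,V)$ entries, with $0<V\le D^2$. Let $\beta=-\sigma^2w^o/V$, so that $U-\xi\beta'$ is independent of $\xi$.

Take a copy $\tilde\xi$ of $\xi$, independent of everything else. Then $\tilde U=U+(\tilde\xi-\xi)\beta'$ has the law of $U$ and is independent of $\xi$. Hence $z=\tilde U'\xi/(\sigma\|\xi\|)$ is $N(0,I_J)$ and independent of $s=\sigma\|\xi\|/T$, where $\mathbb Es^2\le\sigma^2D^2/T$. We can write
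$$
(Y'\xi-\mathbb EY'\xi)/T=sz+\Lambda a+b,
$$
with $a=(F'\xi-\mathbb EF'\xi)/T$ and $b=\beta\{(\xi-\tilde\xi)'\xi/T-V\}$. Here $\mathbb E\|a\|^2\le C/T$ and $\mathbb E\|b\|^2=3\sigma^4\|w^o\|^2/T$.

We use the matrix deviation inequality of Liaw, Mehrabian, Plan, and Vershynin (2017). Let $A$ be a standard Gaussian matrix with $T$ rows, let $\mathsf g$ be a standard Gaussian vector, and let $S$ be a bounded set. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$
\sup_{x\in S}\big|\|Ax\|-\sqrt T\|x\|\big|\le C\Big(\mathbb E\sup_{x\in S}|\mathsf g'x|+t\sup_{x\in S}\|x\|\Big).
$$
Take $S=\{(\Lambda\Lambda'+\sigma^2I)^{1/2}h:\|h\|_1\le2\}$ and $t^2=\log J$. W.h.p., $\big|\|Yh\|/\sqrt T-Q(h)^{1/2}\big|\le C\phi$ for all such $h$. On this event, Young's inequality gives, for all $w\in\Delta_J$,
$$
\Big|\frac{\|\tilde y-Yw\|^2-\|\tilde y-Yw^o\|^2}T-\operatorname{Reg}(w)+2sz'h\Big|\le\varepsilon Q(h)+C\rho ,
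$$
where $\rho=\phi^2+\|a\|^2+\|b\|^2+\|\zeta\|^2/T$ has mean $o(\epsilon_T)$. Thus every $\check w\in\Delta_J$, even one that depends on $z$, satisfies
$$
(1-\varepsilon)\operatorname{Reg}(\hat w)\le2\operatorname{Reg}(\check w)+2sz'(\hat w-\check w)+C\rho. \tag{A.10}
$$

**Step 2: truncation.** Let $m=\lceil1/\epsilon_T\rceil$ and define $x$ by $\bar\Phi(x)=2m/J$. Then $x^2\sim2\bar L$. Put $z_j^+=(z_j-x)_+$. By (A.3), $\mathbb Ez_j^+\le1/x$ and $\mathbb E\|z^+\|^2\le4m/x^2$. Also,
$$
2sz'\hat w\le2sx+\varepsilon\sigma^2\|\hat w-w^o\|^2+2s(z^+)'w^o+\frac{s^2\|z^+\|^2}{\varepsilon\sigma^2}.
$$
The last two terms have mean $O(\epsilon_T)$. So (A.10) becomes
$$
(1-2\varepsilon)\operatorname{Reg}(\hat w)\le2\operatorname{Reg}(\check w)+2s(x-z'\check w)+\rho_1, \tag{A.11}
$$
where $\rho_1\ge0$ and $\mathbb E\rho_1\le C\epsilon_T$.

**Step 3: the comparison weights.** Suppose first that $M\ge4m$. Define $x_1\in[0,x]$ by $\bar\Phi(x_1)=2m/M$. By Chernoff's bound, each group has at least $m$ members with $z_j\ge x_1$, except with probability $Ke^{-m/4}$. This probability is $O(1/J)$, because $m\ge c\sqrt T$.

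Let $\check w$ spread each group's total weight under $w^o$ equally over $m$ such members. Then $\Lambda'\check w=\Lambda'w^o$, so $\operatorname{Reg}(\check w)\le\sigma^2/m$. Also $z'\check w\ge x_1$. By (A.3), $x^2-x_1^2\le2\log(J/M)$, which gives
$$
x-x_1\le\sqrt2\,H\big(x^2/2,\log(J/M)\big).
$$

If instead $M<4m$, take $\check w=w^o$. Then $\mathbb E|z'\check w|\le1$. In this case $\log(J/M)\ge(1-o(1))\bar L$, so $x+1\sim\sqrt2H(\bar L,\log(J/M))$.

In both cases, taking expectations in (A.11) yields
$$
(1-2\varepsilon)\,\mathbb E\operatorname{Reg}(\hat w)\le(1+o(1))\frac{2\sqrt2\,\sigma D}{\sqrt T}H\big(\bar L,\log(J/M)\big)+C\epsilon_T .
$$
For fixed $K$, the right side is $O(\epsilon_T)=O(\Psi(D))$. For $K\to\infty$, we have $\log(J/M)\sim W\to\infty$. By (A.2), the first term is then asymptotic to $\Psi(D)$, and $\epsilon_T=o(\Psi(D))$. Let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4

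Let $\delta=d/2$. For $r=2$, take three groups of size $J/3+O(1)$ and the loadings
$$
\lambda_1^{\rm co}=(0,0)',\qquad\lambda_2^{\rm co}=(4,0)',\qquad\lambda_3^{\rm co}=(6,1)',\qquad\lambda_0=(4,-\delta)'.
$$
For $r=3$, append the coordinate $1$ to all four vectors. The new coordinate of $\Lambda'w-\lambda_0$ is zero on $\Delta_J$, so the calculations below are unchanged.

Equal weights on group 2 have risk at most $\sigma_0^2+\delta^2+\sigma^2/M$, and $1/M=o(d^2)$. Hence the design is in $\Theta$ for large $T$. Every donor has a nonnegative second coordinate, so
$$
\operatorname{Reg}(w)\ge\|\Lambda'w-\lambda_2^{\rm co}\|^2+\sigma^2\|w\|^2-\sigma^2/M. \tag{A.12}
$$
By Bernstein's inequality for the entries of $Y'Y/T$ and $Y'y_0/T$, w.h.p.,
$$
\sup_{w\in\Delta_J}\big\|\psi(w)-\Lambda(\Lambda'w-\lambda_0)-\sigma^2w\big\|_\infty\le C\phi=o(\delta). \tag{A.13}
$$
We work on this event. Write $[a_1,a_2,a_3]$ for the vector that equals $a_k$ on group $k$.

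Suppose a solution $w$ of (1) has $\operatorname{Reg}(w)<cd^2$. If $c$ is small enough, (A.12) and (A.13) put $\psi(w)$ within $\delta/20$ of $[0,0,\delta]$ in sup-norm.

The equal-weight vector $\bar w$ has average loading $(10/3,1/3)'+O(1/J)$. So $\psi(\bar w)$ is within $\delta/20$ of $[0,-8/3,\delta-11/3]$. In particular, $w\ne\bar w$.

Let $t=3\delta/11$ and $w_t=(1-t)w+t\bar w$. Since $\psi$ is affine, $\psi(w_t)$ is within $\delta/20$ of $[0,-8\delta/11,0]$. The inequalities
$$
\tfrac8{11}+\tfrac1{20}<1-\tfrac1{20},\qquad\tfrac4{11}+\tfrac1{20}<\tfrac12-\tfrac1{20}
$$
show that $I(\psi(w_t))<I(\psi(w))\le\eta$ under both imbalance measures. Thus $w_t$ is feasible.

By strict convexity, $\bar w$ is the unique minimizer of $\sum_jg(w_j)$ on $\Delta_J$. Hence $w_t$ has a strictly smaller objective than $w$, a contradiction. ∎
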